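\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\GN}{\Lambda_{\mathrm{GN}}}
\newcommand{\fcl}{f_{\mathrm{cl}}}

\title{The Spike--Efficacy Law: A Direct Proof for Cloned Poisons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cluster of mislabelled training points changes both the score of a kernel
predictor and its curvature in input space. \citet{granziol2026} showed that,
in kernel ridge regression, the resulting Gauss--Newton spike is quadratic in
the shift of the score. We prove this law without solving the ridge equations.
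The cluster adds a multiple of one fixed function to the predictor, and the
value and gradient of that multiple are proportional whatever the multiplier.
Adding the training equations of the cluster then gives the multiplier by one
scalar division, with no matrix inverse. The same argument extends the law to
arbitrary losses and gives explicit errors for approximate clusters. We also
show that a variant for the full Hessian, stated in the appendix of the
original paper, is false.
\end{abstract}

\section{Introduction}
A backdoor attack plants mislabelled examples in the training set so that a
chosen trigger produces a chosen output \citep{gu2017}. A defender would like
to know how large a trace such an attack leaves in the trained model.
\citet[Theorem~3.4]{granziol2026} answers this for a tight cluster of poisons
in kernel ridge regression. The Gauss--Newton part of the input Hessian has a
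rank-one spike equal to the squared efficacy times a factor that depends only
on the kernel and on the positions of cluster and trigger. For the exponential
kernel this factor vanishes as the trigger approaches the cluster.

The original proof inverts the poison block by the Sherman--Morrison identity
to find an aggregate gain. It then expresses efficacy and gradient through
that gain, and finally eliminates the gain. That proof is already short, so
the saving in length is modest. The simplification is in its logic: a quantity
that is about to be eliminated need not be computed first.

\paragraph{Contributions.}
We prove the spike theorem, together with the gain lemma and efficacy theorem
on which it previously rested, in one paragraph (Appendix~\ref{app:main}).
There are two steps:
\begin{itemize}
  \item The spike--efficacy law follows from \textbf{proportionality alone},
  without using how the model was trained.
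  \item The gain follows from \textbf{one scalar equation}, the sum of the
  poison rows of the ridge system.
\end{itemize}
The remaining results are not needed for that proof:
\begin{itemize}
  \item The first step applies to vector outputs and any twice differentiable
  loss, including cross-entropy.
  \item Both steps allow approximate hypotheses, with explicit errors.
  \item Two examples show where the law stops being true.
\end{itemize}

\section{Related Work}
Poisoning has been analysed in closed form for linear models
\citep{granziol2025,flynn2026} and for a quadratic neuron \citep{seddik2026}.
For kernel regression, \citet[Section~4]{hayase2022} write the effect of one
poison as a multiple of a projected kernel, a formula of the same kind as the
kriging update \citep{barnes1992}. It is well known that repeated inputs can
be merged \citep{ankenman2010,hashimoto2017};
\citet[Lemma~3.1]{binois2018} prove this with the Woodbury identity. The
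relation between ridge coefficients and residuals is also standard
\citep{saunders1998}, and \citet{li2025} estimate interactions between
separated clusters by operator methods. We claim none of these ideas as new.
The model, the law and the near-clone regime are due to \citet{granziol2026},
whose proof is the only earlier one we know and already works with the sum of
the poison coefficients. Our proof differs in that it (i) obtains the law
while that sum is still unknown, and (ii) finds the sum without finding the
individual coefficients.

\section{Kernel Regression Model}

\paragraph{Predictor and curvature.}
Let $k$ be a symmetric positive semidefinite $C^2$ kernel on $\mathbb{R}^p$.
Given data $(x_i,y_i)_{i=1}^n$ and $\lambda>0$, put $K_{ij}=k(x_i,x_j)$ and
$c=n\lambda$. The ridge predictor is $f=\sum_i\alpha_i k(\cdot,x_i)$, where
$(K+cI)\boldsymbol\alpha=\boldsymbol y$. Row by row, this system reads
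\begin{equation}\label{eq:row}
  f(x_i)+c\,\alpha_i=y_i .
\end{equation}
The loss $L(x,y)=\frac12(f(x)-y)^2$ has input Hessian
\begin{equation}\label{eq:hess}
  \nabla_x^2L=\nabla f\,\nabla f^\top+(f-y)\,\nabla^2 f .
\end{equation}
The first summand is the Gauss--Newton term. Its top eigenvalue,
$\GN(x)=\|\nabla f(x)\|^2$, is the \emph{spike}.

\subsection{Cloned poisons}
The poisons form a set $P$ of $m\ge1$ indices, with common label $y_t$ and
centre $\zeta$. For a trigger point $x_0$, write
\[
  k_0=k(x_0,\zeta),\qquad k_\zeta=k(\zeta,\zeta),\qquad
  g=\nabla_xk(x_0,\zeta),\qquad
  S=\frac{m}{c+k_\zeta m},\qquad R_k=\frac{\|g\|^2}{k_0^2}.
\]
Statements involving $R_k$ assume $k_0\ne0$. Let $\fcl$ be the predictor
trained without the poisons. The \emph{efficacy} is
$\Delta f(x_0)=f(x_0)-\fcl(x_0)$. Finally, let
\[
  a=\sum_{i\in P}\alpha_i,\qquad u=\sum_{j\notin P}\alpha_j\,k(\cdot,x_j)
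\]
be the total poison coefficient and the contribution of the clean samples
to $f$.

\begin{assumption}[Cloned and dominant poison]\label{as:main}
\leavevmode
\begin{itemize}
  \item[(a)] The cluster is tight: $k(\cdot,x_i)=k(\cdot,\zeta)$ for $i\in P$.
  \item[(b)] The poison dominates at the trigger: $u(x_0)=\fcl(x_0)$ and
  $\nabla u(x_0)=0$.
  \item[(c)] The cross-block term vanishes: $u(x_i)=0$ for $i\in P$.
\end{itemize}
\end{assumption}

\begin{remark}[Relation to the original hypothesis]
Assumption~3.1 of \citet{granziol2026} is phrased with ``$\approx$'' and
``negligible'', while its conclusions are equalities. Conditions (a)--(c) set
to zero the terms discarded in the original proofs: (a) and (c) in Lemma~A.1,
and (a) and (b) in Theorems~A.2 and~A.3. Proposition~\ref{prop:approx} below
treats the case where these terms are only small.
\end{remark}

\subsection{Efficacy and the spike}

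\begin{theorem}[Spike--efficacy law; \citealp{granziol2026}]\label{thm:main}
Under Assumption~\ref{as:main}(a) and (b), the Gauss--Newton term at $x_0$ is
$a^2gg^\top$, which has rank at most one, and
\begin{equation}\label{eq:law}
  \GN(x_0)=R_k\,\bigl(\Delta f(x_0)\bigr)^2 .
\end{equation}
If (c) also holds, then
\begin{equation}\label{eq:values}
  a=y_tS,\qquad \Delta f(x_0)=k_0\,y_tS,\qquad
  \GN(x_0)=y_t^2\,\|g\|^2S^2 .
\end{equation}
\end{theorem}

\begin{remark}[Growth and saturation]
If $k_\zeta m\le c$, then $m/(2c)\le S\le m/c$. In this range, at fixed $c$
and with non-zero prefactors, efficacy is $\Theta(m)$ and the spike is
$\Theta(m^2)$. If $k_\zeta>0$, then $\Delta f(x_0)\to k_0y_t/k_\zeta$ as
$m/c\to\infty$. This recovers Lemma~3.2 and Theorems~3.3 and~3.4 of
\citet{granziol2026}. The factor $y_t^2$ is omitted there, which amounts to
taking $y_t=\pm1$.
\end{remark}

\begin{corollary}[Any loss and any coefficients]\label{cor:loss}
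Let $f=\sum_i\alpha_ik(\cdot,x_i)$ with arbitrary $\alpha_i\in\mathbb{R}^q$.
Suppose that (a) and (b) hold in each output coordinate. Let $J$ be the
Jacobian of $f$ at $x_0$, and $H$ the Hessian of a loss with respect to the
output, evaluated at $f(x_0)$. Then the Gauss--Newton matrix $J^\top HJ$ is a
multiple of $gg^\top$, and its only possible non-zero eigenvalue is
$R_k\,\Delta f(x_0)^\top H\,\Delta f(x_0)$.
\end{corollary}

\subsection{Near clones for the exponential kernel}
Take $k(x,x')=\exp(-\|x-x'\|^2/(2\ell^2))$ and $r=\|x_0-\zeta\|$.

\begin{corollary}[Near-clone regime; \citealp{granziol2026}]\label{cor:exp}
Under Assumption~\ref{as:main}, $R_k=r^2/\ell^4$ and
\[
  \Delta f(x_0)=y_tS\,e^{-r^2/(2\ell^2)},\qquad
  \GN(x_0)=y_t^2S^2\,\frac{r^2}{\ell^4}\,e^{-r^2/\ell^2}.
\]
Both exponentials are $1+O(r^2/\ell^2)$. As $r\to0$, efficacy tends to $y_tS$
and the spike vanishes quadratically.
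\end{corollary}

\begin{remark}[The full Hessian]\label{rem:hess}
Theorem~\ref{thm:main} concerns $\GN$, as does the theorem in the main text of
\citet{granziol2026}. The restatements in that paper's appendix (Theorem~A.3
and Proposition~A.4) replace $\GN$ by $\lambda_{\max}(\nabla_x^2L)$. In that
form they are false, as Appendix~\ref{app:examples} shows. Comparing Rayleigh
quotients in \eqref{eq:hess} gives the valid substitute
\[
  \bigl|\lambda_{\max}(\nabla_x^2L(x_0,y))-\GN(x_0)\bigr|
  \le |f(x_0)-y|\,\|\nabla^2f(x_0)\|_{\mathrm{op}} .
\]
The two eigenvalues therefore agree when the residual is zero or the kernel is
linear.
\end{remark}

\subsection{Approximate clusters}

\begin{proposition}[The law with errors]\label{prop:approx}
In place of Assumption~\ref{as:main}, suppose that for all $i,j\in P$,
\begin{align*}
  \max\bigl\{|K_{ij}-k_\zeta|,\ |k(x_0,x_j)-k_0|,\
  \|\nabla_xk(x_0,x_j)-g\|\bigr\}&\le\varepsilon,\\
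  \max\bigl\{|u(x_i)|,\ |u(x_0)-\fcl(x_0)|,\ \|\nabla u(x_0)\|\bigr\}
  &\le\eta .
\end{align*}
Put $\delta=\eta+\varepsilon(|y_t|+\eta)m/c$. Then
\begin{equation}\label{eq:errors}
  |\Delta f(x_0)-ak_0|\le\delta,\qquad
  \|\nabla f(x_0)-ag\|\le\delta,\qquad
  |a-y_tS|\le S\delta ,
\end{equation}
and consequently
\begin{equation}\label{eq:lawerr}
  \Bigl|\sqrt{\GN(x_0)}-\sqrt{R_k}\,|\Delta f(x_0)|\Bigr|
  \le\bigl(1+\sqrt{R_k}\bigr)\,\delta .
\end{equation}
\end{proposition}

\begin{remark}[Tightness is relative to the ridge]\label{rem:ridge}
Since $m/c\le1/\lambda$, at fixed $\lambda$ and $y_t$ the error $\delta$ tends
to zero with $\varepsilon$ and $\eta$, uniformly in $n$, $m$ and $p$. Some
dependence on $\lambda$ is necessary. Appendix~\ref{app:examples} gives
arbitrarily tight clusters for which the law fails as $\lambda\to0$.
\end{remark}

\section{Conclusion}
\begin{itemize}
  \item \textbf{Theoretical takeaway.} Efficacy and spike are the value and
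  the squared gradient norm of the single function $a\,k(\cdot,\zeta)$.
  Training affects them only through $a$.
  \item \textbf{Practical takeaway.} The law describes the Gauss--Newton term
  of a cluster that is tight relative to the ridge. A vanishing spike does not
  imply a vanishing input Hessian.
\end{itemize}
The results of \citet{granziol2026} on gradient regularisation are logically
separate from the spike theorem, and we neither use nor reprove them.

\section{Broader Impact}
This note introduces no new attack. Explicit hypotheses and error bounds may
help practitioners judge when a curvature test for poisoning can be trusted.

\begin{thebibliography}{99}

\bibitem[Ankenman et~al.(2010)]{ankenman2010}
B.~Ankenman, B.~L. Nelson and J.~Staum.
Stochastic kriging for simulation metamodeling.
\emph{Operations Research}, 58(2):371--382, 2010.

\bibitem[Barnes and Watson(1992)]{barnes1992}
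R.~J. Barnes and A.~G. Watson.
Efficient updating of kriging estimates and variances.
\emph{Mathematical Geology}, 24(1):129--133, 1992.

\bibitem[Binois et~al.(2018)]{binois2018}
M.~Binois, R.~B. Gramacy and M.~Ludkovski.
Practical heteroskedastic Gaussian process modeling for large simulation
experiments. \emph{Journal of Computational and Graphical Statistics}, 2018.
arXiv:1611.05902.

\bibitem[Flynn et~al.(2026)]{flynn2026}
D.~Flynn, H.~Y. Goldhirsh, J.~P. Keating and I.~Seroussi.
When stronger triggers backfire: A high-dimensional theory of backdoor
attacks. arXiv:2605.22481, 2026.

\bibitem[Granziol(2026)]{granziol2026}
D.~Granziol.
Safety-efficacy trade off: Robustness against data-poisoning.
arXiv:2602.00822, 2026.

\bibitem[Granziol and Flynn(2025)]{granziol2025}
D.~Granziol and D.~Flynn.
A linear approach to data poisoning. arXiv:2505.15175, 2025.

\bibitem[Gu et~al.(2017)]{gu2017}
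T.~Gu, B.~Dolan-Gavitt and S.~Garg.
BadNets: Identifying vulnerabilities in the machine learning model supply
chain. arXiv:1708.06733, 2017.

\bibitem[Hashimoto et~al.(2017)]{hashimoto2017}
T.~B. Hashimoto, J.~C. Duchi and P.~Liang.
Unsupervised transformation learning via convex relaxations.
arXiv:1711.02226, 2017.

\bibitem[Hayase and Oh(2022)]{hayase2022}
J.~Hayase and S.~Oh.
Few-shot backdoor attacks via neural tangent kernels. arXiv:2210.05929, 2022.

\bibitem[Li and Ruan(2025)]{li2025}
Y.~Li and F.~Ruan.
A variational analysis of kernel learning with learnable linear
transformations. arXiv:2502.11665, 2025.

\bibitem[Saunders et~al.(1998)]{saunders1998}
C.~Saunders, A.~Gammerman and V.~Vovk.
Ridge regression learning algorithm in dual variables.
In \emph{International Conference on Machine Learning}, pp.~515--521, 1998.

\bibitem[Seddik and Seddik(2026)]{seddik2026}
I.~Seddik and M.~E.~A. Seddik.
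Why backdooring neural networks is so easy? arXiv:2609.36117, 2026.

\end{thebibliography}

\appendix
\section{Theoretical Proofs}

\subsection{The Spike--Efficacy Law}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By (a), $f=a\,k(\cdot,\zeta)+u$. Hence (b) gives
\[
  \Delta f(x_0)=a\,k_0,\qquad \nabla f(x_0)=a\,g ,
\]
so the Gauss--Newton term is $a^2gg^\top$ and \eqref{eq:law} holds. By (a) and
(c), $f(x_i)=ak_\zeta$ for $i\in P$. Summing \eqref{eq:row} over $P$ gives
\[
  m\,k_\zeta\,a+c\,a=m\,y_t .
\]
Thus $a=y_tS$, and \eqref{eq:values} follows.
\end{proof}

\subsection{General Losses and Near Clones}

\begin{proof}[Proof of Corollary~\ref{cor:loss}]
As above, $\Delta f(x_0)=k_0a$ and $J=ag^\top$, now with $a\in\mathbb{R}^q$.
So $J^\top HJ=(a^\top Ha)\,gg^\top$, and its trace is
$(a^\top Ha)\|g\|^2=R_k\,\Delta f(x_0)^\top H\,\Delta f(x_0)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exp}]
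Substitute $k_0=e^{-r^2/(2\ell^2)}$ and $g=-k_0(x_0-\zeta)/\ell^2$ into the
definition of $R_k$ and into \eqref{eq:values}.
\end{proof}

\subsection{Approximate Clusters}

\begin{proof}[Proof of Proposition~\ref{prop:approx}]
By \eqref{eq:row}, the vector $(K_{PP}+cI)\boldsymbol\alpha_P$ has entries
$y_t-u(x_i)$. Since $K_{PP}\succeq0$,
\[
  \|\boldsymbol\alpha_P\|_1\le\sqrt m\,\|\boldsymbol\alpha_P\|_2
  \le\frac{\sqrt m}{c}\,\|(K_{PP}+cI)\boldsymbol\alpha_P\|_2
  \le\frac mc\,(|y_t|+\eta).
\]
Apply the triangle inequality to $f=\sum_{j\in P}\alpha_jk(\cdot,x_j)+u$. Each
of
\[
  \Delta f(x_0)-ak_0,\qquad \nabla f(x_0)-ag,\qquad
  f(x_i)-ak_\zeta\quad(i\in P)
\]
has norm at most $\varepsilon\|\boldsymbol\alpha_P\|_1+\eta\le\delta$. Summing
\eqref{eq:row} over $P$ now gives $|(c+k_\zeta m)a-my_t|\le m\delta$, which
completes \eqref{eq:errors}. Finally, $\sqrt{\GN(x_0)}$ is within $\delta$ of
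$|a|\,\|g\|$, and $\sqrt{R_k}\,|\Delta f(x_0)|$ is within $\sqrt{R_k}\,\delta$
of the same number. This proves \eqref{eq:lawerr}.
\end{proof}

\section{Counterexamples}\label{app:examples}
Both examples have $y_t=1$ and no clean samples, so $u=\fcl=0$.

\paragraph{The full Hessian (Remark~\ref{rem:hess}).}
Take the exponential kernel with $n=m=\lambda=1$ and $x_1=x_0=\zeta$.
Assumption~\ref{as:main} holds exactly, and $f=\frac12k(\cdot,\zeta)$. At
$x_0$ we have $f=\frac12$, $\nabla f=0$ and $\nabla^2f=-I/(2\ell^2)$. By
\eqref{eq:hess},
\[
  \nabla_x^2L(x_0,y)=\frac{2y-1}{4\ell^2}\,I .
\]
Its top eigenvalue is non-zero for every label $y\ne\frac12$, whereas
$R_k(\Delta f(x_0))^2=0$.

\paragraph{A vanishing ridge (Remark~\ref{rem:ridge}).}
Take $k(x,x')=x^\top x'$ on $\mathbb{R}^2$ and $t>0$. Let the poisons be
$x_1=\zeta=(1,0)$ and $x_2=(1+t,t)$, and let $x_0=(1,1)$. Then $R_k=1$, and the
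hypotheses of Proposition~\ref{prop:approx} hold with $\eta=0$ and
$\varepsilon=2t+2t^2$. The matrix $K$ is invertible, so as $\lambda\to0$ the
predictor converges to the unique linear interpolant, $x\mapsto w^\top x$ with
$w=(1,-1)$. Hence $\Delta f(x_0)\to0$ while $\GN(x_0)\to2$, however small $t$
is.

\end{document}
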